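# A complete set of second laws for information transfer in stationary Markov jump systems, and a further law due to storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information thermodynamics has produced many generalised second laws, but no means of telling whether the list is finished. We settle this question for information transfer in stationary, finite state Markov jump processes with any number of components. Given all the conditional transfer entropy rates of such a system, we determine which heat flows, information flows and subsystem irreversibilities can accompany them, allowing limits of systems of unbounded size and unrestricted couplings. The answer is an explicit polyhedron, both for multipartite dynamics and when components may jump together. In the multipartite case the heat flows obey one inequality for each cut of the network and nothing further, which gives an exact formula for the power available from baths at several temperatures. We then ask whether information storage, measured by the active memory utilisation rate, imposes additional laws. It imposes none when joint transitions are allowed. For multipartite systems in which the storage and total incoming transfer of every subsystem are prescribed, it does so precisely when there are four or more components. There we find a second law which, through a violation of Ingleton's inequality, can be strictly stronger than the transfer entropy bound.

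## I. Introduction

Since the work of Landauer and Bennett [1] it has been understood that handling information has thermodynamic consequences. Stochastic thermodynamics [2] has turned this into a growing collection of inequalities. The heat that one part of a system can absorb is bounded by the transfer entropy to the remainder [3–5], and more tightly by the information flow [6,7]. The total entropy production is bounded below by the irreversibility of any part that is observed [8].

Information dynamics, meanwhile, describes a process by the information its parts store and transfer [9,10]. Spinney, Lizier and Prokopenko [11] joined the two subjects by dividing entropy production into contributions from storage, transfer and interaction, without assuming bipartite dynamics. They asked which physical constraints can be expressed through these computational primitives. A full answer requires a list of constraints and also a proof that there are no others.

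*Background.* The known bounds have been compared with each other [12], sharpened using backward transfer entropy [13], extended to non-bipartite diffusions [14] and strengthened under restrictions on the couplings [15]. Less is known about converses. Feedback bounds can be saturated by suitable external protocols [16], and examples show that dissipation does not bound the mutual information rate [17]. For autonomous systems there are also obstructions: a sensor whose information flow exactly equals its transfer entropy has efficiency at most one half [18]. These results concern particular bounds. We know of no earlier determination of the whole attainable region.

Our constructions use several established ideas. They are Bennett's record keeping and biased Brownian computer [1], the corner points of the Slepian–Wolf region [19], Edmonds' greedy theorem [20], secret sharing [21], and known descriptions of entropy vectors [22,23]. Chan's reduction of information inequalities to balanced ones [24] is a static relative of our first theorem.

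*Outline.* Section II defines the quantities. Section III derives the laws they obey and states that these laws are complete. Section IV gives three constructions, from which completeness follows for multipartite systems in Sec. V and in general in Sec. VI. Section VII adds storage, and Sec. VIII gives examples. In particular, the inequalities of Ref. [11] turn out to be complete for two components, whereas a new law appears with four. All completeness statements concern stationary finite state jump processes and their limits.

## II. Information dynamics and irreversibility of subsystems

### A. Storage and transfer

Let $V=\{1,\dots,N\}$ with $N\ge2$. A *system* is a stationary, irreducible, continuous time Markov chain $Z=(Z^1,\dots,Z^N)$ on a finite subset of a product space. Its stationary law is $\pi$, and its rates satisfy $k(z,z')>0$ if and only if $k(z',z)>0$. All variables are even under time reversal. The system is *multipartite* if each transition changes only one component.

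For $S\subseteq V$, let $Z^S$ denote the components in $S$ and $\mathcal F^S$ their history up to time $0$. Let $k_S(z,b)$ be the total rate at which $Z^S$ jumps to $b$ from the state $z$, with $k_S(z,z^S)=0$. A star refers to the reversed process $Z_{-t}$, whose rates are $k^*(z,z')=\pi(z')k(z',z)/\pi(z)$. All set functions vanish on the empty set, and $x$ is called *additive* if $x_S=\sum_{i\in S}x_i$.

Put $\eta(u)=u-u\ln u$. For any σ-field $\mathcal G\subseteq\mathcal F^V$ that determines $Z_0^B$, define

$$h(B|\mathcal G)=\mathbb E\sum_b\eta\big(\mathbb E[k_B(Z_0,b)\mid\mathcal G]\big).\tag{1}$$

By Jensen's inequality this decreases as $\mathcal G$ grows. For a multipartite system it equals $\sum_{i\in B}h(i|\mathcal G)$. For $B\subseteq S$ set

$$\begin{aligned}\tau(B|S)&=h(B|\mathcal F^S)-h(B|Z_0),& T_S&=\tau(S|S),\\ \bar T_S&=h(S|Z_0^S)-h(S|Z_0),& M_S&=\bar T_S-T_S.\end{aligned}\tag{2}$$

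These quantities are non-negative and vanish for $S=V$. Here $T_S$ is the transfer entropy rate into $S$ from its complement, and $\bar T_S$ is its single step version. Their difference $M_S$ is the active memory utilisation rate, the part of the active information storage that has a rate in continuous time [10].

We call the collection $\tau$ the *transfer signature*. It contains every conditional transfer entropy rate, since the rate from $R$ to $B$ given $C$ is $\tau(B|B\cup C)-\tau(B|B\cup C\cup R)$.

### B. The entropy balance

Write $\sum^S$ for a sum over the transitions $z\to z'$ that change $Z^S$. The computational irreversibility of Ref. [11] has mean rate

$$\mathcal I_S={\sum}^S\pi(z)k(z,z')\ln\frac{k_S(z,z'^S)}{k_S(z',z^S)}.\tag{3}$$

The total entropy production rate is $\sigma=\mathcal I_V$. In a multipartite system with local detailed balance, $\mathcal I_i$ is the heat flow from component $i$ divided by the temperature of its bath.

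Let $p_t$ be the density of the path of $Z^S$ on $[0,t]$, relative to counting measure on the states visited and Lebesgue measure on the jump times. The irreversibility associated with storage is

$$\mathcal I^A_S=\lim_{t\to\infty}t^{-1}D(p_t\|p_t^*).\tag{4}$$

The limit exists by Fekete's lemma, because both densities are submultiplicative under concatenation, up to a factor $1/\min\pi$. The transfer contribution of Ref. [11] is $\mathcal I_S-\mathcal I_S^A$, and the interaction contribution is $\sigma-\sum_i\mathcal I_i$.

Finally, define the information flow and the partial entropy production by

$$\ell_S={\sum}^S\pi(z)k(z,z')\ln\frac{k_S(z,z'^S)}{k^*_S(z',z^S)},\qquad\Sigma_S=\mathcal I_S-\ell_S.\tag{5}$$

Equivalently, $\ell_S=h^*(S|Z_0)-h(S|Z_0)$. In a multipartite system the logarithm in Eq. (5) is $\ln[\pi(z')/\pi(z)]$. Then $\ell$ and $\Sigma$ are additive and are the usual quantities [6,7].

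The triple $(\Sigma,\mathcal I^A,\ell)$ determines all the contributions above. We call it the *entropy balance*.

## III. Second laws from time reversal

The likelihood formula for a point process [25] gives

$$-\mathbb E\ln p_t=H(Z_0^S)+\int_0^t h\big(S\,|\,Z^S_{[-u,0]}\big)\,du.$$

The integrand tends to $h(S|\mathcal F^S)$ by martingale convergence. The left side is unchanged by time reversal, so $h(S|\mathcal F^S)$ is unchanged as well. The same holds for $h(S|Z_0^S)$, because the stationary flux into each value of $Z^S$ equals the flux out of it. We obtain identities of the type found in Refs. [13,14]:

$$T_S^*=T_S-\ell_S,\qquad\bar T_S^*=\bar T_S-\ell_S.\tag{6}$$

Since $T^*\ge0$ and $T_V^*=T_V=0$,

$$\ell_S\le T_S\quad\text{for all }S,\qquad\ell_V=0.\tag{7}$$

Next let $d(u,v)=u\ln(u/v)-u+v\ge0$. The mean jump rate of $Z^S$ is the same in both directions of time, so

$$\Sigma_S=\sum_z\pi(z)\sum_b d\big(k_S^*(z,b),k_S(z,b)\big).\tag{8}$$

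For $R\subseteq S$, discard the terms with $b^R=z^R$ and group the others by $b^R$. The log sum inequality then gives $\Sigma_R\le\Sigma_S$. Data processing gives $\mathcal I_R^A\le\mathcal I_S^A$. Both functions equal $\sigma$ at $V$. Thus

$$\Sigma\text{ and }\mathcal I^A\text{ are non-decreasing},\qquad\Sigma_V=\mathcal I_V^A.\tag{9}$$

Call a list of values *attainable* if it is the limit of the corresponding values along a sequence of systems with $N$ components. The number of states may grow along the sequence. Our central result is that Eqs. (7) and (9) leave nothing out.

**Theorem 1.** *Let $\tau$ be the transfer signature of a system, and let $\Sigma$, $\mathcal I^A$ and $\ell$ be set functions.*

*(a) The list $(\tau,\Sigma,\mathcal I^A,\ell)$ is attainable if and only if Eqs. (7) and (9) hold.*

*(b) If $\tau$ belongs to a multipartite system, the list is attainable by multipartite systems if and only if Eqs. (7) and (9) hold and $\Sigma$ and $\ell$ are additive.*

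Consequently any universally valid inequality $F(\tau,\Sigma,\mathcal I^A,\ell)\ge0$ with $F$ continuous, whether linear or not, follows from these conditions and the constraints on $\tau$ alone. Necessity has just been proved. For sufficiency we must build systems.

## IV. Physical realisation of computations

Multiplying all rates by a constant multiplies every quantity by that constant. Running two systems independently, with their $i$th components regarded as one component, adds the quantities. Both operations preserve the multipartite property. In each class, therefore, the attainable lists form a closed convex cone, and we may assemble a system from separate parts. The three lemmas below supply the parts and are proved in the appendices.

### A. Programs

A *program* is a Markov chain $W_0,\dots,W_L$ of finite valued vectors $W_m=(W_m^i)_{i\in V}$, not necessarily time homogeneous, in which $W_0=W_L$ is a constant blank state. It is *sequential* if each step is assigned in advance to one component and leaves the others unchanged. The entropies created and destroyed in $S$ are

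$$e_S=\sum_{m=1}^L H(W_m^S|W_{m-1}),\qquad e_S^*=\sum_{m=1}^L H(W_{m-1}^S|W_m).$$

Both are additive for a sequential program. We assign to a program the values

$$\begin{aligned}\tau(B|S)&=\sum_mH(W_m^B|W^S_{0:m-1})-e_B,\\ \bar T_S&=\sum_mH(W_m^S|W_{m-1}^S)-e_S,\qquad\ell=e^*-e.\end{aligned}\tag{10}$$

In particular $T_S=H(W_{0:L}^S)-e_S$.

**Lemma 1.** *The values (10) of any program are attainable with $\Sigma=\mathcal I^A=0$. If the program is sequential, they are attainable by multipartite systems.*

The realising machine is autonomous. It runs $n$ copies of the program together, so its information rates are of order $n$, while driving it forwards costs only order $\ln n$.

### B. Recording a process

Given a system $Z$ and an integer $t$, put $\Delta=2^{-t}$. The *recording program* generates the samples $Z_0,Z_\Delta,\dots,Z_t$ with their correct joint law. Component $i$ retains its entire record

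$$X^i=(Z_0^i,Z_\Delta^i,\dots,Z_t^i).$$

In the joint version all components of a sample are written in one step. In the sequential version they are written in the order $1,\dots,N$. The records are then erased, either together or one at a time in any fixed order.

**Lemma 2.** *The recording program has $M=0$. For the joint version, its transfer signature divided by $t$ tends to that of $Z$ as $t\to\infty$. The same holds for the sequential version if $Z$ is multipartite.*

The signature does not depend on the order of erasure, but $\ell$ does. This freedom is the source of Theorem 1.

### C. Dissipation without transfer

An *access structure* is an upward closed family $\mathcal W$ of subsets of $V$ that contains $V$ but not the empty set. A bit $\kappa$ can be shared according to $\mathcal W$ as follows [21]. For every $R\in\mathcal W$, independently, give the members of $R$ uniformly random bits whose sum modulo 2 is $\kappa$. Sets in $\mathcal W$ can then recover $\kappa$, and the shares of any other set are independent of it.

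**Lemma 3.** *For any access structures $\mathcal U$ and $\mathcal W$, the values*

$$\Sigma_S=\mathbf 1[S\in\mathcal U],\qquad\mathcal I_S^A=\mathbf 1[S\in\mathcal W],\qquad\tau=M=\ell=0$$

*are attainable. If $\mathcal U=\{S:i\in S\}$ for some $i$, they are attainable by multipartite systems.*

The construction drives a current whose direction is a shared secret.

## V. Multipartite systems

We use the following theorem of Edmonds [20]. Let $f$ be submodular, meaning that $f_R+f_S\ge f_{R\cup S}+f_{R\cap S}$. For an ordering $\rho=(i_1,\dots,i_N)$, let $g^\rho[f]$ be the additive function that agrees with $f$ on the sets $S_j=\{i_1,\dots,i_j\}$. Then

$$\mathcal B(f)=\{x\text{ additive}:\ x_S\le f_S\text{ for all }S,\ x_V=f_V\}$$

is the convex hull of the points $g^\rho[f]$.

*Proof of Theorem 1(b).* The sequential recording program has $T_S=H(X^S)-e_S$. Entropy is submodular and $e$ is additive, so this function is submodular. By Lemma 2, so is the function $T$ of the given system.

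Now erase the records in the order $i_N,\dots,i_1$. When $X^{i_j}$ is erased, the records that remain are those of $S_{j-1}$. Hence

$$e^*_{i_j}=H(X^{i_j}|X^{S_{j-1}}),\qquad\ell_{S_j}=H(X^{S_j})-e_{S_j}.$$

Thus $\ell=g^\rho[T]$ for the program. Lemmas 1 and 2 show that the given $\tau$ is attainable with $\ell=g^\rho[T]$ and $\Sigma=\mathcal I^A=0$. Convex combinations over $\rho$ leave $\tau$ unchanged and produce every $\ell\in\mathcal B(T)$. These are exactly the additive solutions of Eq. (7).

It remains to add the dissipation. If $\sigma=\Sigma_V$ is zero there is nothing to do. Otherwise $\mathcal W_u=\{S:\mathcal I_S^A>u\}$ is an access structure for $0\le u<\sigma$, and

$$(\Sigma_S,\mathcal I_S^A)=\sum_i\frac{\Sigma_i}{\sigma}\int_0^\sigma\big(\mathbf 1[i\in S],\mathbf 1[S\in\mathcal W_u]\big)\,du.$$

This is a finite non-negative combination of the multipartite values in Lemma 3. Adding it changes neither $\tau$ nor $\ell$. ∎

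Retaining only the heat flows gives a converse to the transfer entropy bound, for all cuts simultaneously.

**Corollary.** *Given the transfer signature of a multipartite system, the entropy flows $\mathcal I_i=q_i$ are attainable with it by multipartite systems if and only if*

$$\sum_{i\notin S}q_i\ge-T_S\quad\text{for every }S\subseteq V.\tag{11}$$

*Proof.* By Theorem 1(b), $q$ is attainable exactly when $q_i\ge\ell_i$ for all $i$ and some $\ell\in\mathcal B(T)$. This implies Eq. (11).

Conversely, lower the coordinates of $q$ one at a time, preserving Eq. (11), until each occurs in a tight inequality. By submodularity, the sets $V\setminus S$ with tight inequalities are closed under union. Hence $V$ is such a set, and the lowered vector belongs to $\mathcal B(T)$. ∎

## VI. Beyond the multipartite assumption

With joint transitions, the information flows of different subsystems can be adjusted independently.

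*Proof of Theorem 1(a).* Use the joint recording program and erase all records in one step. Then $e_S^*=H(X^S)$, so $\ell_S=T_S$ for every $S$. The given $\tau$ is therefore attainable with $\ell=T$ and $M=\Sigma=\mathcal I^A=0$.

We next lower $\ell_S$ for a single non-empty $S\ne V$, using a program of three joint steps:

1. The members of $S$ write independent fair bits, and every other component writes their parity $s$.
2. The members of $S$ erase their bits.
3. The other components erase $s$.

The first step starts from a constant, and in the later steps each component's new state is a function of its old one. Hence $\tau=M=0$. Moreover,

$$\ell_R=H(W_1^R|s)+H(W_2^R)-H(W_1^R).$$

This vanishes if $R$ meets the complement of $S$, since $R$ then holds $s$. It vanishes if $R\subsetneq S$, since $W_1^R$ is then independent of $s$. For $R=S$ it equals $-\ln2$. Adding multiples of these programs gives every solution of Eq. (7).

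Finally, put $\mathcal U_u=\{S:\Sigma_S>u\}$. Then

$$(\Sigma_S,\mathcal I_S^A)=\int_0^\sigma\big(\mathbf 1[S\in\mathcal U_u],\mathbf 1[S\in\mathcal W_u]\big)\,du,$$

and Lemma 3 completes the proof. ∎

## VII. The role of information storage

The machines above keep their past in their present state, and so have $M=0$ in the limit. We now ask whether prescribing $M$ restricts the entropy balance further.

**Theorem 2.**

*(a) In Theorem 1(a) one may also prescribe arbitrary values $M_S\ge0$ for the non-empty sets $S\neq V$.*

*(b) Let $N\le3$, and let $(T,M)$ belong to a multipartite system. Then $(T,M,\Sigma,\mathcal I^A,\ell)$ is attainable by multipartite systems if and only if the conditions of Theorem 1(b) hold.*

*(c) Every multipartite system satisfies*

$$\ell_{R\cap S}\le(T_R+T_S-T_{R\cup S})+(M_R+M_S-M_{R\cup S}).\tag{12}$$

*For every $N\ge4$ there are a multipartite system and sets $R,S$ for which the right side is strictly less than $T_{R\cap S}$. The conclusion of (b) therefore fails for every $N\ge4$.*

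### A. Joint transitions

Fix a non-empty $S\ne V$. Let all components outside $S$ write a common fair bit $s$. Then, $r$ times over, let the members of $S$ jointly write uniformly random bits of parity $s$ and erase them. Finally erase $s$.

Each repetition contributes $\mathbf 1[R=S]\ln2$ to $\bar T_R$. On the other hand, the chain rule gives

$$0\le\tau(B|R)\le\sum_mI(W_m^R;s\mid W^R_{0:m-1})\le\ln2.$$

The program has the same law as its reversal, so $\ell=0$. Dividing by $r\ln2$ and letting $r\to\infty$, we attain $M_R=\mathbf 1[R=S]$ with $\tau$ and the entropy balance zero. Adding multiples of these values to the construction of Sec. VI proves (a). ∎

### B. A second law involving storage

In a multipartite system,

$$\bar T_S=\sum_{i\in S}\big[h(i|Z_0^S)-h(i|Z_0)\big].$$

Each summand is non-negative and decreases as $S$ grows. Hence, even for overlapping sets,

$$\bar T_{R\cup S}\le\bar T_R+\bar T_S.\tag{13}$$

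Apply this to the reversed process, which is also multipartite. Equation (6) and the additivity of $\ell$ give

$$\ell_{R\cap S}\le\bar T_R+\bar T_S-\bar T_{R\cup S},$$

which is Eq. (12).

The first bracket in Eq. (12) is at least $T_{R\cap S}$ by submodularity. Any improvement on Eq. (7) must therefore come from $R\cup S$ using more memory than $R$ and $S$ do separately. Section VIII C exhibits such an improvement. Since the conditions of Theorem 1(b) always permit $\ell_{R\cap S}=T_{R\cap S}$, that example completes the proof of (c).

### C. At most three components

We prove (b), first for $N=3$. As in Sec. V, Lemma 3 supplies $\Sigma$ and $\mathcal I^A$, so it suffices to attain $(T,M,\ell)$.

We begin with the familiar decomposition of a three variable entropy vector [22]. Put

$$J_{ij}=T_i+T_j-T_{ij},\qquad\gamma=\sum_iT_i-\sum_{i<j}T_{ij},\qquad\gamma^\pm=\max(\pm\gamma,0).$$

Submodularity gives $J_{ij}\ge0$ and $J_{ij}\ge\gamma$. Let $X_\alpha$ be uniform on one of the following eight subspaces of $\mathbb F_2^3$, and give it the non-negative weight $w_\alpha$ shown.

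| Subspace | $w_\alpha\ln2$ |
|---|---|
| $x_i=0$ | $M_i$ |
| $x_i=x_j$ | $J_{ij}-\gamma^+$ |
| $x_1=x_2=x_3$ | $\gamma^+$ |
| $x_1+x_2+x_3=0$ | $\gamma^-$ |

Write $H_\alpha(S)=H(X_\alpha^S)$ and $f=\sum_\alpha w_\alpha H_\alpha$. Then

$$f_i+f_j-f_{ij}=J_{ij},\qquad\sum_if_i-\sum_{i<j}f_{ij}+f_V=\gamma.$$

The function $T$ satisfies the same equations, so $y=f-T$ is additive. Since $T\ge0$, $\ell\le T$ and $T_V=\ell_V=0$, both $y$ and $y+\ell$ lie in $\mathcal B(f)$.

Define also the deficit $\delta_S=\sum_\alpha w_\alpha\big(|S|\ln2-H_\alpha(S)\big)$. It satisfies

$$\delta_i=M_i,\qquad\delta_{ij}=M_i+M_j+J_{ij}\ge M_{ij},\tag{14}$$

where the inequality is Eq. (13).

Fix $\alpha$, two orderings $\rho,\rho'$, and an access structure $\mathcal W$ consisting of $V$ and some pairs. Consider this sequential program:

1. The components write shares, according to $\mathcal W$, of three independent fair bits $\kappa^1,\kappa^2,\kappa^3$.
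2. They write the bits $X_\alpha^i+\kappa^i$ in the order $\rho$ and erase them in the reverse of the order $\rho'$. This is done $r$ times, with independent copies of $X_\alpha$ and the same $\kappa$.
3. They erase the shares.

The full state determines $\kappa$ throughout the second stage, and the entropy of the shares does not grow with $r$. Up to terms bounded in $r$, therefore,

$$e=r\,g^\rho[H_\alpha],\qquad e^*=r\,g^{\rho'}[H_\alpha],\qquad H(W^S_{0:L})=rH_\alpha(S).$$

Each repetition contributes $H(X_\alpha^S+\kappa^S\mid\text{shares of }S)$ to $\sum_mH(W_m^S|W_{m-1}^S)$. This equals $H_\alpha(S)$ for $S\in\mathcal W$ and $|S|\ln2$ otherwise. Dividing by $r$, we attain transfer $H_\alpha-g^\rho[H_\alpha]$, information flow $g^{\rho'}[H_\alpha]-g^\rho[H_\alpha]$, and storage

$$\mathbf 1[S\notin\mathcal W]\big(|S|\ln2-H_\alpha(S)\big).$$

Sum over $\alpha$ with the weights $w_\alpha$, noting that $g^\rho$ is linear. By Edmonds' theorem we may choose $\rho$ and $\rho'$ at random so that $g^\rho[f]$ has mean $y$ and $g^{\rho'}[f]$ has mean $y+\ell$. Omit each pair $\{i,j\}$ from $\mathcal W$ with probability $M_{ij}/\delta_{ij}$, reading $0/0$ as zero, as Eq. (14) permits. The average is the prescribed $(T,M,\ell)$.

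For $N=2$, use the subspaces $x_i=0$ and $x_1=x_2$ of $\mathbb F_2^2$, with weights $M_i/\ln2$ and $(T_1+T_2)/\ln2$, and take $\mathcal W=\{V\}$. The same argument then works for any non-negative $T_1,T_2,M_1,M_2$. ∎

## VIII. Examples

### A. Two components

Call the components $x$ and $y$, so that $T_y=T_{x\to y}$. The two transfer rates and two storage rates may take any non-negative values. Given these, the attainable irreversibilities are exactly those satisfying

$$0\le\mathcal I_x^A,\ \mathcal I_y^A\le\sigma,\qquad\sigma-\mathcal I_y\ge-T_{x\to y},\qquad\sigma-\mathcal I_x\ge-T_{y\to x}.\tag{15}$$

Necessity follows from Eqs. (7) and (9). For sufficiency take $\Sigma_i=\sigma$ and $\ell_i=\mathcal I_i-\sigma$ for $i=x,y$ in Theorem 2(a). For bipartite systems, Theorem 2(b) and the proof of the Corollary show that the only further condition is $\mathcal I_x+\mathcal I_y=\sigma$.

The inequalities (15) are the steady state bounds of Ref. [11], which are therefore complete. They also show that with joint transitions $\mathcal I_x$ has no lower bound in terms of storage, transfer and total dissipation. The interaction term cannot be dispensed with.

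### B. A network between several heat baths

Let component $i$ of a multipartite system exchange heat with a bath at temperature $\theta_i>0$, with local detailed balance and $k_B=1$. By the first law, the steady power output is $P=-\sum_i\theta_i\mathcal I_i$.

Put $C_\theta=\{i:\theta_i\le\theta\}$. Using $\Sigma_i\ge0$ and $\ell_V=0$,

$$P\le-\sum_i\theta_i\ell_i=\int_0^\infty\ell_{C_\theta}\,d\theta\le\int_0^\infty T_{C_\theta}\,d\theta.$$

Both inequalities become equalities when $\Sigma=0$ and $\ell=g^\rho[T]$, with $\rho$ ordered by increasing temperature. The largest power attainable with a given transfer signature is thus

$$P_{\max}=\int_0^\infty T_{C_\theta}\,d\theta.\tag{16}$$

Each temperature level contributes the transfer entropy from the hotter components to the colder ones. For two baths the upper bound also follows from the information flow bound of Ref. [26]. Equation (16) shows that it is approached, with vanishing entropy production, for every signature and any number of baths.

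### C. Four components

Consider the following sequential program, in which any components beyond the fourth remain blank:

1. Component 4 writes two independent fair bits $u$ and $v$.
2. Component 1 writes $a=\min(u,v)$, and component 3 writes $c=\max(u,v)$.
3. Component 2 writes $u$, erases it, writes $v$, and erases it.
4. The remaining records are erased.

All moves of components 1, 2 and 3 are determined by the preceding state, so $e_S=0$ for $S\subseteq\{1,2,3\}$. Equation (10) gives $T_2=2\ln2$ and

$$\begin{aligned}\bar T_{12}&=H(a)+2H(u|a)=3\ln2-H(a),\\ \bar T_{23}&=H(c)+2H(u|c)=3\ln2-H(c),\\ \bar T_{123}&=H(a,c)+2H(u|a,c)=4\ln2-H(a,c).\end{aligned}$$

Here $H(a)=H(c)=2\ln2-\tfrac34\ln3$ and $H(a,c)=\tfrac32\ln2$. Hence

$$\bar T_{12}+\bar T_{23}-\bar T_{123}=T_2-I(a;c)=T_2-\tfrac12\ln\tfrac{32}{27}.\tag{17}$$

By Lemma 1 there is an actual multipartite system with $\bar T_{12}+\bar T_{23}-\bar T_{123}<T_2$. This completes the proof of Theorem 2. ∎

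The other components absorb entropy at a total rate of at most $\ell_2$. No multipartite system with this storage and transfer can therefore turn all of $T_2$ into absorbed heat, even in a limit.

For general random variables $u,v,a,c$, all written first by component 4, the same program gives

$$\bar T_{12}+\bar T_{23}-\bar T_{123}-T_2=I(a;c|u)+I(a;c|v)+I(u;v)-I(a;c).$$

This is Ingleton's expression. It is non-negative for linear functions of a uniform vector over a finite field, and the distribution used above is a standard example that makes it negative [23].

## IX. Discussion and Conclusions

We have determined the entropy balances that can accompany a given pattern of information transfer in stationary jump processes. This gives transfer entropy an exact thermodynamic meaning in multipartite networks: its value across a cut is the largest rate at which the transmitting side can absorb entropy, over all limiting realisations of the signature. The conditional transfer entropies impose no further restriction, and every signature is compatible with vanishing entropy production.

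Storage behaves differently. Added to the transfer across cuts, it imposes nothing when joint transitions are allowed or when there are at most three components. In larger multipartite systems it can make part of the transferred information thermodynamically unavailable. The resulting law (12) can be evaluated from the rates and the stationary distribution alone, although it can improve on a bound that involves entire histories.

The scope of these statements matters. Attainability is a limiting notion, and Ref. [18] shows that exact saturation can carry additional costs. Our machines have many states, unrestricted couplings, and transitions that exchange large amounts of heat. Stronger laws may hold for systems of bounded size, for restricted interaction graphs [15], or for diffusions. Theorem 1 shows that any stronger continuous bound on the entropy balance must use such a restriction or involve further quantities.

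We have not characterised which transfer signatures occur, nor found all the laws involving storage for multipartite systems with $N\ge4$. The appearance of Ingleton's expression suggests that the latter problem is related to the structure of entropy vectors of four or more variables.

## Appendix A: Proof of Lemma 1

Idle steps do not change the values (10), so we may assume $L\ge3$. In the sequential case we may also assume that the components take turns in the order $1,\dots,N$ for at least three rounds.

Let $\mathbf W_m$ consist of $n$ independent copies of $W_m$. The machine has states $(m,\mathbf w)$, with stage $m\in\mathbb Z_L$ and $\mathbf w$ in the support of $\mathbf W_m$. Its rates are

$$\begin{aligned}(m,\mathbf w)\to(m+1,\mathbf w')&:\quad\mathbb P(\mathbf W_{m+1}=\mathbf w'\mid\mathbf W_m=\mathbf w),\\ (m+1,\mathbf w')\to(m,\mathbf w)&:\quad n^{-1}\,\mathbb P(\mathbf W_m=\mathbf w\mid\mathbf W_{m+1}=\mathbf w'),\end{aligned}$$

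for $m=0,\dots,L-1$.

Component $i$ holds $\mathbf w^i$ and a counter. In general the counter is $m$ itself. In the sequential case it is the number of steps taken by $i$, modulo the number of rounds. The counters together then determine $m$, and each transition changes one component.

Every state communicates with the blank state. The stationary law is $\pi(m,\mathbf w)=\mathbb P(\mathbf W_m=\mathbf w)/L$. On each edge the forward flux is $n$ times the backward flux, so

$$\sigma=(1-n^{-1})\ln n.\tag{A1}$$

Below, $O(1)$ denotes a term bounded as $n\to\infty$ with the program fixed. The total jump rate is the constant $\Lambda=1+n^{-1}$. Let $\Xi$ be the state after the first jump following time $0$, and note that its entropy is $O(n)$. For $b\ne Z_0^B$ we have $\mathbb E[k_B(Z_0,b)|\mathcal G]=\Lambda\,\mathbb P(\Xi^B=b|\mathcal G)$. Substitution in Eq. (1) gives

$$h(B|\mathcal G)=H(\Xi^B|\mathcal G)+O(1).\tag{A2}$$

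The stage performs an autonomous random walk. Let $m$ be its value at time $0$. Let $E$ be the event that the last $L$ jumps and the next jump are all forwards. Then $m$ is uniform and independent of $E$, and $\mathbb P(E^c)=O(1/n)$.

Condition on any stage path in $E$. The machine was blank $m$ jumps ago. The data since then, including the next value, have the law of $\mathbf W_{0:m+1}$ and are independent of the earlier data. As conditioning reduces entropy, for $B\subseteq S$,

$$H(\Xi^B|\mathcal F^S)\ge\mathbb P(E)\,\frac nL\sum_{m=0}^{L-1}H(W_{m+1}^B|W^S_{0:m}).$$

For an upper bound, condition only on $m$ and the indicator of $E$, at a cost of at most $\ln(2L)$. On $E$, the stage and $\mathcal F^S$ determine $\mathbf W^S_{0:m}$, since every move of a component changes its counter. The event $E^c$ contributes $O(1/n)\,O(n)$. Together with Eq. (A2), the two bounds give

$$h(B|\mathcal F^S)=\frac nL\sum_{m=0}^{L-1}H(W_{m+1}^B|W^S_{0:m})+O(1).$$

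The same argument applies with $Z_0^S$ in place of $\mathcal F^S$ and $W_m^S$ in place of $W_{0:m}^S$. In particular $h(B|Z_0)=ne_B/L+O(1)$.

Up to a relabelling of the counters, the reversed machine is the machine of the reversed program. Hence $h^*(B|Z_0)=ne_B^*/L+O(1)$.

Multiply all rates by $L/n$ and let $n\to\infty$. Then $\tau$, $\bar T$ and $\ell$ tend to the values (10). By Eq. (A1), $\sigma\to0$, and Eq. (9) forces $\Sigma$ and $\mathcal I^A$ to vanish as well. ∎

## Appendix B: Proof of Lemma 2

Erasure steps contribute nothing to $\tau$ or $\bar T$. During writing, each component's present state determines its history. Hence $M=0$.

Let $\mathcal G\subseteq\mathcal F^V$ determine $Z_0^B$. For $b\ne Z_0^B$, uniformly in $\mathcal G$,

$$\mathbb P(Z_\Delta^B=b|\mathcal G)=\Delta\,\mathbb E[k_B(Z_0,b)|\mathcal G]+O(\Delta^2).$$

Changing a probability $p$ by $O(\Delta^2)$ changes $p\ln p$ by $O(\Delta^2\ln(1/\Delta))$. Thus, again uniformly,

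$$H(Z_\Delta^B|\mathcal G)=\Delta\,h(B|\mathcal G)+\nu_B\Delta\ln(1/\Delta)+o(\Delta),\tag{B1}$$

where $\nu_B$ is the mean jump rate of $Z^B$.

Let $\mathcal G_r$ be generated by $Z_0^S,Z_{-\Delta}^S,\dots,Z_{-(r-1)\Delta}^S$. By stationarity and Eq. (B1), the contribution of the $r$th sample to $\tau(B|S)$ in the joint version is

$$\Delta\big[h(B|\mathcal G_r)-h(B|Z_0)\big]+o(\Delta).\tag{B2}$$

In the sequential version only the steps of components $i\in B$ contribute. With $R=\{j\in S:j<i\}$, the relevant conditional entropy is

$$H(Z_\Delta^i|\mathcal G_r,Z_\Delta^R)=H(Z_\Delta^{R\cup\{i\}}|\mathcal G_r)-H(Z_\Delta^R|\mathcal G_r).$$

For multipartite $Z$, both $h$ and $\nu$ are additive in the target. This expression therefore equals $\Delta h(i|\mathcal G_r)+\nu_i\Delta\ln(1/\Delta)+o(\Delta)$. Subtracting the corresponding expression for $S=V$ and summing over $i\in B$ gives Eq. (B2) again.

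The initial sample contributes $O(1)$. It remains to show that the average of $h(B|\mathcal G_r)$ over $1\le r\le t/\Delta$ tends to $h(B|\mathcal F^S)$.

Let $\mathcal H_j$ be generated by the samples of $Z^S$ on $[-j,0]$ at spacing $2^{-j}$. For $t\ge j$, all but a fraction $O(j/t)$ of the indices $r$ satisfy $\mathcal H_j\subseteq\mathcal G_r\subseteq\mathcal F^S$. Paths are right continuous, so $\mathcal H_j$ increases to $\mathcal F^S$. Bounded martingale convergence gives $h(B|\mathcal H_j)\to h(B|\mathcal F^S)$. Since $h(B|\cdot)$ is bounded and monotone, letting $t\to\infty$ and then $j\to\infty$ finishes the proof. ∎

## Appendix C: Proof of Lemma 3

**Construction.** Let $\mathcal C$ be the binary vector space of all share vectors for $\mathcal W$, with either value of the secret $\kappa$. If $S\notin\mathcal W$, every $R\in\mathcal W$ has a member outside $S$. Setting that member's bit to one for each $R$, and all other bits to zero, gives a vector $u\in\mathcal C$ that vanishes on $S$ and has secret $1$.

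Each component holds a share or a blank, together with a counter in $\{0,1,2,\diamond\}$. Begin with the tree of states obtained by writing the elements of $\mathcal C$ one component at a time, in the order $1,\dots,N$, with all counters zero. Its edges have rate $1$ in both directions.

Attach a loop to each leaf. Along it the counters rise from $0$ to $1$ one at a time, then from $1$ to $2$ one at a time, and finally return to $0$. We use two versions.

- In the multipartite version, for $\mathcal U=\{S:i\in S\}$, the counters return one at a time. Mark the edge on which counter $i$ returns.
- In the general version they return in one joint move, which we mark. At each end of this edge attach one extra state for every non-empty $R\notin\mathcal U$, with rate $1$ in both directions. In this state the shares are unchanged, the counters in $R$ take their values from the opposite end of the marked edge, and the other counters equal $\diamond$.

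Orient the loop as described if $\kappa=0$, and oppositely if $\kappa=1$. Unmarked loop edges have rate $2$ along the orientation and $1$ against it. The marked edge has rates $1+\epsilon$ and $\epsilon$.

At each state the incoming and outgoing rates have equal sums. The stationary law therefore takes a constant value $\pi_0$, and $k^*(z,z')=k(z',z)$. Each loop carries current $\pi_0$ and has affinity $a=\ln(1/\epsilon)+O(1)$ as $\epsilon\to0$. With $J=|\mathcal C|\pi_0$, we have $\sigma=Ja$.

**Irreversibility of the marginals.** If $S\notin\mathcal W$, add the vector $u$ to whichever shares have been written. This bijection fixes $Z^S$ and reverses every loop, so it carries $k$ to $k^*$. Hence $\mathcal I_S^A=0$.

If $S\in\mathcal W$, choose $j\in S$. Removing from each loop the edge on which counter $j$ moves between $0$ and $1$ leaves a spanning tree. The log likelihood ratio of a path against its reversal is therefore $aK$ plus a boundary term bounded uniformly in time, where $K$ is the signed number of crossings of the removed edges.

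The set $S$ sees these crossings and knows their orientation, so $K$ is a function of its path. Marginalising gives $p_t/p_t^*=\exp(aK+O(1))$, with the error again bounded in time. Hence $\mathcal I_S^A=\sigma$.

**Partial entropy productions.** A term of Eq. (8) stays bounded as $\epsilon\to0$ unless $k_S(z,b)=\epsilon$. In that case $k_S^*(z,b)=1+\epsilon$, and the term is $\pi_0\ln(1/\epsilon)+O(1)$.

This occurs exactly when $z$ is the head of a marked edge, the backward move along that edge changes $Z^S$ to $b$, and no other move from $z$ does so. In the multipartite version this means $i\in S$. In the general version only a move to an extra state can make the same change, and the state belonging to $R$ does so exactly when $S\subseteq R$. For non-empty $S$, such an $R$ exists exactly when $S\notin\mathcal U$. In both versions, therefore,

$$\Sigma_S=J\ln(1/\epsilon)\,\mathbf 1[S\in\mathcal U]+O(1).$$

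The state space is fixed and the rates $k$ and $k^*$ are bounded. All values of $h$ and $h^*$ are thus bounded, and so are $\tau$, $M$ and $\ell$. Dividing all rates by $J\ln(1/\epsilon)$ and letting $\epsilon\to0$ proves the lemma. ∎
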